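# One Label or Ω(d): The Propagation Threshold of Consistency Training on Clustered Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistency training lets a graph neural network learn from few labels by making its predictions agree across random propagations of unlabeled nodes. GRAND+ makes this scalable by reading only the order-$N$ neighborhoods of a small sample of nodes. We ask how large $N$ must be before those neighborhoods help.

We answer this up to an additive constant, in the worst case over $d$-dimensional features, when two equal classes form $\Delta$-regular Ramanujan graphs with no edges between them and $\Delta-1$ is a prime power. Suppose that some linear score with polynomially bounded weights has correlation $\rho$ with the label. If $\rho^2(\Delta-1)^N$ is a large constant, a linear consistency method reaches small error from one label, at a cost independent of the number of nodes $n$. If it is a small constant, every learner needs $\Omega(d)$ labels or $\Omega(\sqrt n)$ sampled nodes. This holds even if labeled and test nodes may use a larger radius, with constants that depend on the degree and the radii.

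When the classes are also linearly separable, $N=1$ suffices statistically. We prove that, for fixed degree and radii, the threshold nevertheless stays in place for polynomial statistical query learners.

## 1 Introduction

Large graphs have many nodes and few labels. GRAND [10] exploits the unlabeled nodes by dropping node features at random, propagating the rest for $N$ steps, and training a classifier to be consistent across the outcomes. GRAND+ [11] shows that this works without training on the whole graph. With $10^4$ sampled unlabeled nodes, it trains accurate classifiers on a graph of ten million nodes.

These results suggest that label efficiency and a training cost independent of the graph size can be had together. They do not say when. The order $N$ is tuned on validation data, and it is usually understood as the receptive field needed for prediction. But $N$ has a second role: it limits what can be learned from an unlabeled node.

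We show that this second role has a threshold. Throughout there are two balanced classes, and $\rho$ is the correlation achieved by some linear score with bounded weights.

- *One label above the threshold.* Suppose the graph has a spectral gap after its second eigenvalue and few edges join the classes. Once propagation damps the remaining spectrum well below the signal, maximizing the agreement of two random propagations learns from one label (Theorem 1).
- *No help below it.* Take any graph of girth greater than $4N+1$ whose labels are reversed by an automorphism. If its radius-$N$ balls have at most $1/(400\rho^2)$ nodes, there are random features for which the law of an unlabeled neighborhood is exactly independent of the informative direction. This gives an unconditional lower bound (Theorem 2).
- *Separability does not move it.* If no edge joins the classes, each class is an expander, and a halfspace separates the features, then exhaustive search learns from unlabeled edges and one label. For fixed degree and radii, polynomial statistical query learners still need $d^{1-o(1)}$ labels below the threshold (Theorem 3).

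For Ramanujan classes with no crossing edges, the bounds meet at
$$N^*=\log_{\Delta-1}(1/\rho^2)\pm O(1).$$
Across this window, the label complexity of training at a cost independent of $n$ falls from $\Theta(d)$ to one. The algorithm rests on a standard spectral argument. Our main contribution is that, in the worst case, no architecture, augmentation or loss succeeds at a substantially smaller order.

## 2 Semi-Supervised Graph Learning

### 2.1 Problem

Let $G$ be a simple undirected graph on $n$ nodes. Let $P=\widetilde D^{-1}\widetilde A$ be its random walk matrix with self-loops added, and let $\pi$ be the degree-proportional stationary distribution. Norms and inner products of functions on nodes are taken in $L^2(\pi)$, and $|\cdot|$ is the Euclidean norm. We write $B_j$ for the largest number of nodes in a ball of radius $j$.

Each node has a feature $X_v\in\mathbb R^d$ with $|X_v|\le1$ and a label $y_v\in\{\pm1\}$. Both classes have $\pi$-mass $1/2$.

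**Clusters.** Let $1=\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $P$. The *gap* is $\gamma=1-\lambda_3$. The *leakage* $\varphi$ is the probability that one stationary step changes the label. Let $\psi\perp1$ be a unit eigenfunction for $\lambda_2$ with $\langle\psi,y\rangle\ge0$. If $\varphi=0$ and $\gamma>0$, then $\psi=y$.

**Signal.** Let $\bar x=\mathbb E_\pi X_v$ and $f_\theta(v)=\theta\cdot(X_v-\bar x)$. For $R\ge1$, the features have *signal $(\rho,R)$ about $y$* if some $\theta$ satisfies
$$|\theta|\le R,\qquad \|f_\theta\|\le1,\qquad \langle f_\theta,y\rangle\ge\rho .$$
Signal about $\psi$ is defined in the same way.

**Learners.** The *$j$-view* of a node is the rooted subgraph induced by its radius-$j$ ball, with features, up to isomorphism. For $1\le N\le M$, an *$(N,M)$-learner* receives

- the $N$-views of $m$ unlabeled nodes, and
- the $M$-views and labels of $\ell$ labeled nodes.

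All these nodes are drawn independently from $\pi$. The learner outputs a classifier of $M$-views, whose error is measured under $\pi$. Its computation is unrestricted. Allowing $M>N$ separates the order needed to use unlabeled data from the order needed to predict.

A *statistical* $(N,M)$-learner replaces the unlabeled sample by $q$ adaptive statistical queries [14]. A query is a function from $N$-views to $[-1,1]$. It is answered by its mean under $\pi$, up to an adversarial error of at most $\tau$. The labeled views are still given in full.

### 2.2 Related Work

**Consistency and Co-Training.** Blum and Mitchell [6] studied learning from two conditionally independent views. Blum and Mansour [5] gave an efficient one-label algorithm for homogeneous margin halfspaces on centered data under weak dependence. Balcan et al. [3] and Wei et al. [20] replaced independence by expansion. The former assume strong base learners, and the latter analyze minimizers of a consistency objective. These results do not determine how far a learner must see in a graph.

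**Spectral Methods.** Our algorithm follows the idea behind multi-view clustering [7] and spectral contrastive learning [13]. Chebyshev filters are a standard way to shorten propagation [21].

**Depth and Scalability.** Baranwal [4] studies how prediction error depends on depth in sparse contextual block models. Local propagation algorithms [1, 15, 21] study the cost of computing a given row of a propagation matrix. We instead ask which order is needed to learn an unknown direction from unlabeled nodes.

**Lower-Bound Techniques.** Local indistinguishability on graphs of large girth goes back to Linial [16], and $\sqrt n$ collision arguments to Goldreich and Ron [12]. Our cancellation between nodes and edges uses the tree count that also underlies the Bethe formula [22].

Theorem 3 uses three further known ideas. These are pattern matrices [19], the agreement of parity with a low-degree threshold function near the middle of the cube [2, 8], and moment compensation by one class, as in the hardness of Massart noise [9]. Here the compensation must hold in all overlapping neighborhoods at once.

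## 3 The Propagation Threshold

### 3.1 Random Propagation

GRAND+ propagates features with a mixed-order matrix
$$\Pi=g(P)=\sum_{i=0}^N w_iP^i,\qquad g(1)=1 .$$
With drop rate $1/2$, and after rescaling, a random propagation of node $v$ is
$$Z_v=2\sum_u z_u\,\Pi(v,u)X_u,\qquad z_u\sim\mathrm{Bernoulli}(1/2)\ \text{independently}. \tag{1}$$
GRAND+ takes $w_i\ge0$, while we also allow signed weights.

The push approximation, top-$k$ truncation and confidence filter of GRAND+ all operate inside $N$-views. On a regular graph with randomly drawn training nodes, it is therefore an $(N,N)$-learner, whatever network it trains.

### 3.2 Consistency Training Above the Threshold

Algorithm 1 looks for a normalized linear score on which two random propagations agree as much as possible.

> **Algorithm 1: Linear consistency training**
>
> **Input:** matrix $\Pi$, bound $R$, $m$ unlabeled nodes, one labeled node.
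>
> 1. For each unlabeled node $v$, draw independent copies $Z_v,Z_v'$ of (1).
> 2. Let $\hat x$ and $\hat\Sigma$ be the empirical mean and covariance of $X_v$.
> 3. Let $\hat K$ be the empirical mean of $\frac12(Z_vZ_v'^{\top}+Z_v'Z_v^\top)$, minus $\hat x\hat x^\top$.
> 4. Let $\hat\theta$ maximize $\theta^\top\hat K\theta$ subject to $\theta^\top\hat\Sigma\theta+|\theta|^2/R^2\le1$.
> 5. Return $v\mapsto\pm\operatorname{sign}\big(\hat\theta\cdot((\Pi X)_v-\hat x)\big)$, with the sign that fits the labeled node.

**Theoretical Analysis.** Put
$$\nu=g(\lambda_2),\qquad \delta=\max_{i\ge3}|g(\lambda_i)|,\qquad \Lambda=\max_v\sum_u|\Pi(v,u)| .$$

**Theorem 1.** *Suppose that $\gamma>0$, that $0<\nu\le1$, and that the features have signal $(\rho,R)$ about $\psi$. Let $0<\varepsilon<1$, and suppose that*
$$\delta\le\rho\nu\sqrt\varepsilon/10,\qquad m\ge C\big(\Lambda R/(\rho\nu)\big)^4\varepsilon^{-2},$$
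*where $C$ is an absolute constant. Then Algorithm 1 has expected error at most $\varepsilon+16\varphi/\gamma$.*

*Proof.* See Appendix A.1.

### 3.3 Hiding the Signal Below the Threshold

We construct bag-of-words features with a secret direction $a\in\{\pm1\}^d$.

**Words and Piles.** A *word* has an index $i\in[d]$ and a polarity $\chi\in\{\pm1\}$. Its vector is $\chi a_ie_i$. A *pile* is a random multiset of words whose indices are independent and uniform. We specify a pile by the generating function of its numbers of positive and negative words. Define
$$\mathsf V=\frac{12+3z_++z_-}{16},\qquad \mathsf G=\frac1{3-z_+-z_-},\qquad \mathsf E=\frac{\mathsf G}{\mathsf V}. \tag{2}$$

A $\mathsf V$-pile has at most one word, which is biased toward $a$. A $\mathsf G$-pile has a geometric number of words with independent fair polarities, so the law of its vector does not depend on $a$. Lemma 1 shows that $\mathsf E$ is also a probability generating function. Adding an independent $\mathsf E$-pile therefore erases the bias of a $\mathsf V$-pile exactly.

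**Features.** Independently, put a $\mathsf V$-pile on every node and an $\mathsf E$-pile on every edge. Let $C_u$ be the radius-$N$ ball around $u$. Let $Y_u$ be the sum of the word vectors on all nodes and edges inside $C_u$. Set
$$X_u=y_u\,\frac{Y_u}{T}\,\mathbf 1[\,|Y_u|\le T\,],\qquad T=400B_N^2. \tag{3}$$

A tree has one more node than it has edges, so one biased word survives in every $Y_u$. This gives a signal of order $B_N^{-1/2}$. The cancellation also holds jointly across a whole $N$-view. Only the word at the root keeps its bias, and the unknown label makes that word uniform as well.

**Theorem 2.** *Let $1\le N\le M$. Let $G$ have girth greater than $4N+1$, and suppose that an automorphism of $G$ reverses all labels. For every $d$ and every $(N,M)$-learner, there are features with signal*
$$\Big(\frac1{20\sqrt{B_N}},\ 400B_N^2\sqrt d\Big) \tag{4}$$
*about $y$ on which the expected error is at least*
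$$\frac12-(2B_{N+M})^{C}\left(\frac\ell d+\frac{(\ell+m+1)^2}{n}\right),$$
*where $C$ is an absolute constant.*

*Proof.* See Appendix A.2.

### 3.4 Linearly Separable Features

The features in (3) are noisy. If instead $\varphi=0$ and a halfspace classifies every node correctly, the statistical obstacle disappears by the usual expansion argument [3, 20].

To see this, sample $\widetilde O(d/(\gamma\varepsilon))$ stationary steps, where $\varepsilon$ is small. Find a halfspace that cuts none of them and leaves at least a third of their starting nodes on each side. By the VC bound, it cuts at most a $\gamma\varepsilon$ fraction of all steps. By the gap, it is within error $\varepsilon$ of a sign function that is constant on each class. The balance condition forces that function to be $\pm y$, and one label selects the sign.

This procedure requires a search over halfspaces. The next theorem shows that no polynomial statistical learner can replace it below the threshold.

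**Theorem 3.** *Fix $\Delta$ and $1\le N\le M$. There are constants $c,C>0$ such that the following holds as $d\to\infty$. Consider a statistical $(N,M)$-learner with*
$$\ell\le d^{\,1-C/\ln\ln d},\qquad q,\ 1/\tau\ \le\ d^{\,c\ln d/(\ln\ln d)^4}.$$
*Let the classes be two disjoint copies of any sufficiently large graph of maximum degree $\Delta$ and girth greater than $4N+1$. Then there are features with signal (4) about $y$, linearly separable with margin at least $1/d$, and valid query answers, on which the expected error is at least $1/2-o(1)$.*

*Proof.* See Appendix A.3.

### 3.5 Model Analysis

**Complexity Analysis.** Step 4 of Algorithm 1 is a generalized eigenvalue problem, so training takes time polynomial in $m,d,N$ and $B_N$.

For nonnegative weights, $\Lambda=1$. More generally, suppose $|g|\le1$ on the spectrum of $P$. Then $\sum_u\Pi(v,u)^2\pi_v/\pi_u\le1$, and Cauchy–Schwarz gives $\Lambda^2\le\pi(C_v)/\pi_v\le B_N^2$. For bounded degree, none of these bounds depends on $n$.

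**Sampled vs. Full-Batch Training.** Theorem 2 covers every method that samples its unlabeled nodes, as GRAND+ does. Theorem 3 covers full-batch training of any network with receptive field $N$, provided its unlabeled gradients are polynomially bounded and are used only to inverse-polynomial precision. It makes no claim about learners outside the statistical query model.

## 4 Results on Clustered Graphs

### 4.1 Results on Ramanujan Clusters

Let $\Delta-1$ be a prime power. There are arbitrarily large connected $\Delta$-regular graphs, with girth tending to infinity, in which every adjacency eigenvalue other than $\Delta$ has modulus at most $2\sqrt{\Delta-1}$ [17, 18].

Consider all instances whose two classes are connected $\Delta$-regular graphs with this eigenvalue bound, with $\varphi=0$ and signal $(\rho,\sqrt d/\rho^4)$ about $y$.

**Corollary 1.** *Fix $\Delta$, $\rho$ and $1\le N\le M$.*

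*(a) If $\rho^2(\Delta-1)^N\ge400/\varepsilon$, then Algorithm 1 has expected error at most $\varepsilon$ on every such instance. It uses one label and time $\mathrm{poly}(d,B_N,1/\rho,1/\varepsilon)$.*

*(b) If $\rho^2(\Delta-1)^N\le1/1200$, there is $c>0$ with the following property for every $d$ and infinitely many $n$. Every $(N,M)$-learner with $\ell\le cd$ and $\ell+m\le c\sqrt n$ has expected error at least $0.49$ on some such instance with $n$ nodes.*

*(c) Under the condition of (b), the lower bound of Theorem 3 holds on the linearly separable instances of this family.*

*Proof.* Let $T_N$ be the Chebyshev polynomial and let $A=(\Delta+1)P-I$ be the adjacency matrix. Take
$$\Pi=T_N\!\Big(\frac{A}{2\sqrt{\Delta-1}}\Big)\Big/\,T_N\!\Big(\frac{\Delta}{2\sqrt{\Delta-1}}\Big).$$
The denominator is at least $\frac12(\Delta-1)^{N/2}$. Hence $\nu=1$ and $\delta\le2(\Delta-1)^{-N/2}$, and Theorem 1 gives (a).

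Under the condition of (b), we have $B_N\le3(\Delta-1)^N\le1/(400\rho^2)$. Signal (4) then implies signal $(\rho,\sqrt d/\rho^4)$. Apply Theorems 2 and 3 to two copies of a Ramanujan graph of large girth. ∎

Algorithm 1 uses unlabeled data only through $O(d^2)$ bounded averages, so it can also be run as a polynomial statistical learner. If $M$ is above the threshold, some halfspace of the order-$M$ propagated features has small error. The VC bound then shows that $O(d)$ labels suffice with no unlabeled data. Table 1 collects these facts.

**Table 1: Worst-case labels needed for small constant error.** Here $\Delta,\rho,N,M$ are fixed, $M$ is above the threshold, and the cost must be independent of $n$.

| Features | Learner | $N$ below the threshold | $N$ above it |
|---|---|---|---|
| signal $\rho$ | unrestricted | $\Theta(d)$ | $1$ |
| signal $\rho$, separable | unrestricted | $1$ | $1$ |
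| signal $\rho$, separable | statistical, polynomial $q$ and $1/\tau$ | $d^{1-o(1)}$ | $1$ |

### 4.2 Dependence on the Gap

**Corollary 2.** *There is an absolute constant $c>0$ such that the following holds for $\gamma_0\le c$ and $\rho\le c\sqrt{\gamma_0}$. Consider instances with $\varphi=0$, gap at least $\gamma_0$ and signal $(\rho,\sqrt d/\rho^4)$ about $y$. Order $O(\gamma_0^{-1/2}\log\frac1{\rho\varepsilon})$ suffices for expected error $\varepsilon$ from one label. For $1\le N\le c\gamma_0^{-1/2}\log\frac1\rho$, the conclusions of Corollary 1(b) and (c) hold for this family.*

*Proof.* The filter $g(x)=T_N(x+\gamma_0)/T_N(1+\gamma_0)$ has $\nu=1$ and $\delta\le2(1+\sqrt{2\gamma_0})^{-N}$. Theorem 1 gives the upper bound.

For the lower bound, replace each edge of a cubic Ramanujan graph of large girth by a path of $L$ edges. Given a function $f$ on the new graph, let $\mathcal E$ be the sum of its squared differences along edges. By Cauchy–Schwarz, the corresponding sum on the cubic graph is at most $L\mathcal E$. Hence $\sum(f-b)^2=O(L\mathcal E)$ over the original nodes, for some constant $b$.

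Applying Cauchy–Schwarz along each path gives $\sum(f-b)^2=O(L^2\mathcal E)$ over all nodes. Two copies of this graph therefore have gap $\Omega(L^{-2})$, and we may take $L=\Theta(\gamma_0^{-1/2})$. Finally, $B_N=O(L2^{N/L})\le1/(400\rho^2)$ under the stated conditions, so Theorems 2 and 3 apply. ∎

If the weights must be nonnegative, as in GRAND+, then $\Pi=((I+P)/2)^N$ satisfies Theorem 1 on these instances with $N=O(\gamma_0^{-1}\log\frac1{\rho\varepsilon})$.

## 5 Conclusion

On Ramanujan clusters with no crossing edges, unlabeled neighborhoods become useful in the worst case when they contain about $1/\rho^2$ nodes. Above that size, a linear consistency objective learns from one label. Below it, sampled unlabeled data cannot reduce the order of the label complexity. Perfect separability does not remove this barrier for polynomial statistical learners.

Three questions remain open. With constant leakage, our two bounds do not match to an additive constant. We treat only two balanced classes. We also do not show that the nonconvex objective of GRAND+ itself attains the threshold.

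## References

[1] R. Andersen, F. Chung, K. Lang. Local graph partitioning using PageRank vectors. FOCS, 2006.

[2] J. Aspnes, R. Beigel, M. Furst, S. Rudich. The expressive power of voting polynomials. Combinatorica, 1994.

[3] M.-F. Balcan, A. Blum, K. Yang. Co-training and expansion: Towards bridging theory and practice. NeurIPS, 2004.

[4] A. R. Baranwal. The value of depth in message passing on sparse graphs: A Kesten–Stigum dichotomy. arXiv:2607.16676, 2026.

[5] A. Blum, Y. Mansour. Efficient co-training of linear separators under weak dependence. COLT, 2017.

[6] A. Blum, T. Mitchell. Combining labeled and unlabeled data with co-training. COLT, 1998.

[7] K. Chaudhuri, S. Kakade, K. Livescu, K. Sridharan. Multi-view clustering via canonical correlation analysis. ICML, 2009.

[8] A. Daniely. Complexity theoretic limitations on learning halfspaces. STOC, 2016.

[9] I. Diakonikolas, D. Kane. Near-optimal statistical query hardness of learning halfspaces with Massart noise. COLT, 2022.

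[10] W. Feng et al. Graph random neural networks for semi-supervised learning on graphs. NeurIPS, 2020.

[11] W. Feng et al. GRAND+: Scalable graph random neural networks. WWW, 2022.

[12] O. Goldreich, D. Ron. Property testing in bounded degree graphs. Algorithmica, 2002.

[13] J. HaoChen, C. Wei, A. Gaidon, T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. NeurIPS, 2021.

[14] M. Kearns. Efficient noise-tolerant learning from statistical queries. JACM, 1998.

[15] R.-H. Li, Q. Xu, Y. Yang, J. Zhou. Nearly optimal Personalized PageRank computation. arXiv:2610.06959, 2026.

[16] N. Linial. Locality in distributed graph algorithms. SIAM J. Comput., 1992.

[17] A. Lubotzky, R. Phillips, P. Sarnak. Ramanujan graphs. Combinatorica, 1988.

[18] M. Morgenstern. Existence and explicit constructions of $q+1$ regular Ramanujan graphs for every prime power $q$. J. Combin. Theory B, 1994.

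[19] A. Sherstov. The pattern matrix method. SIAM J. Comput., 2011.

[20] C. Wei, K. Shen, Y. Chen, T. Ma. Theoretical analysis of self-training with deep networks on unlabeled data. ICLR, 2021.

[21] Y. Yang, R.-H. Li, M. Liao, L. Lin, G. Wang. Scaling up graph propagation computation on large graphs: A local Chebyshev approximation approach. arXiv:2412.10789, 2024.

[22] J. Yedidia, W. Freeman, Y. Weiss. Constructing free-energy approximations and generalized belief propagation algorithms. IEEE Trans. Inf. Theory, 2005.

## A Appendix: Theorem Proofs

### A.1 Proof of Theorem 1

Let $\Sigma$ and $K$ be the covariance matrices of $X_v$ and $(\Pi X)_v$ under $\pi$. Both vectors have mean $\bar x$, and
$$\theta^\top\Sigma\theta=\|f_\theta\|^2,\qquad \theta^\top K\theta=\|\Pi f_\theta\|^2 .$$
Write $\alpha=\rho\nu\le1$.

**Estimation.** Given $v$, the vectors $Z_v$ and $Z_v'$ are independent, have mean $(\Pi X)_v$, and have norm at most $2\Lambda$. Apply Chebyshev's inequality in the Euclidean and Frobenius norms. With probability at least $1-\varepsilon/2$,
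$$\|\hat K-K\|_{\rm op},\ \|\hat\Sigma-\Sigma\|_{\rm op}\le\frac{\alpha^2}{100R^2},\qquad |\hat x-\bar x|\le\frac{\alpha\sqrt\varepsilon}{100R}.$$
Assume this event.

**Optimization.** Let $\theta$ witness the signal. Then $\theta/\sqrt3$ is feasible in Step 4, and $\theta^\top K\theta\ge\alpha^2$. Every feasible vector has norm at most $R$. Therefore $f=f_{\hat\theta}$ satisfies
$$\|f\|^2\le\hat\theta^\top\hat\Sigma\hat\theta+|\hat\theta|^2/R^2\le1,\qquad \|\Pi f\|^2\ge\frac{\alpha^2}3-\frac{2\alpha^2}{100}\ge0.31\alpha^2 .$$
Since $f\perp1$, we can write $\Pi f=b\psi+e$ with $e\perp\psi$ and $\|e\|\le\delta$. Thus $b^2\ge0.3\alpha^2$.

**Error Bound.** The score in Step 5 is $S=\Pi f+\hat\theta\cdot(\bar x-\hat x)$. Hence
$$\|S/b-\psi\|^2\le(0.11)^2\varepsilon/0.3\le\varepsilon/20 .$$
We have $\langle y,(I-P)y\rangle=2\varphi$ and $y\perp1$. So the component of $y$ orthogonal to $\psi$ has squared norm at most $2\varphi/\gamma$, which gives $\|y-\psi\|^2\le4\varphi/\gamma$.

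It follows that $\Pr(yS/b\le0)\le\|S/b-y\|^2\le\varepsilon/10+8\varphi/\gamma$. The labeled node selects the wrong orientation with at most the same probability. Adding these two terms and the failure probability $\varepsilon/2$ proves the theorem. ∎

### A.2 Proof of Theorem 2

We first check that the piles exist and that they cancel.

**Lemma 1.** *$\mathsf E$ is a probability generating function. Each of its coefficients lies between $1/3$ and $4/3$ times the corresponding coefficient of $\mathsf G$.*

*Proof.* Let $g_{ij}$ and $e_{ij}$ be the coefficients of $\mathsf G$ and of $\frac34\mathsf E=\mathsf G/(1+z_+/4+z_-/12)$. Coefficients with a negative index are zero. We have $e_{00}=g_{00}$, and otherwise
$$g_{ij}=\tfrac13(g_{i-1,j}+g_{i,j-1}),\qquad e_{ij}=g_{ij}-\tfrac14e_{i-1,j}-\tfrac1{12}e_{i,j-1}.$$
Induction on $i+j$ gives $g_{ij}/4\le e_{ij}\le g_{ij}$. The series therefore converges at $(1,1)$, where $\mathsf E=\mathsf G/\mathsf V=1$. ∎

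**Lemma 2.** *Suppose the girth exceeds $4N+1$, and fix a node $v$. Simultaneously for all $u\in C_v$,*
$$Y_u=V_v+\sum_{w\in C_u\setminus\{v\}}H_w .$$
*Here $V_v$ is the vector of the pile on $v$, each $H_w$ is the vector of a $\mathsf G$-pile, and all these vectors are independent given $a$.*

*Proof.* The radius-$2N$ ball around $v$ induces a tree, and it contains $C_u$ for every $u\in C_v$. Root this tree at $v$. Pair each node $w\ne v$ with the edge $ww'$ to its parent. This pairs every edge of the tree with exactly one node.

Fix $u\in C_v$. If the edge $ww'$ lies inside $C_u$, then so does $w$. Conversely, suppose $w\in C_u$. The set $C_u$ is a subtree containing $v$ and $w$, so it contains the path between them, including $ww'$.

The two paired piles thus contribute to exactly the same $Y_u$ with $u\in C_v$. Their union has generating function $\mathsf V\mathsf E=\mathsf G$. ∎

*Proof of Theorem 2.* Choose $a$ uniformly and draw the features (3). Put $W=2B_{N+M}$, and note that $\pi_v\le W/n$.

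**Signal.** Apply Lemma 2 with $v=u$. The number $a\cdot Y_u$ is the sum of the polarities of the words in $Y_u$. The size of a $\mathsf G$-pile has mean $2$ and second moment $10$. If $k_u$ is the number of words in $Y_u$, then
$$\mathbb E[a\cdot Y_u]=\tfrac18,\qquad \mathbb E(a\cdot Y_u)^2\le2B_N,\qquad \mathbb Ek_u^2\le10B_N^2 .$$
Truncation changes the first mean by at most $\mathbb E[k_u\mathbf 1(k_u>T)]\le1/40$.

For $\theta=Ta/\sqrt{3B_N}$, we obtain
$$\mathbb E[y_u\,\theta\cdot X_u]\ge\frac1{10\sqrt{3B_N}},\qquad \mathbb E(\theta\cdot X_u)^2\le\frac23 .$$
These variables are bounded by $W^{O(1)}$, because an integer vector of norm at most $T$ has $\ell_1$ norm at most $T^2$. Given $a$, they are independent at distance greater than $2N$. Chebyshev's inequality for their $\pi$-averages shows that signal (4) holds with probability at least $1-W^{O(1)}/n$.

**Separated Samples.** Let $\iota$ be the automorphism that reverses labels. Generate each of the $\ell+m+1$ training and test nodes by drawing $v_i\sim\pi$ and a fair sign $\sigma_i$. Take $v_i$ if $\sigma_i=1$, and $\iota v_i$ otherwise.

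Except with probability $W^{O(1)}(\ell+m+1)^2/n$, the sets $\{v_i,\iota v_i\}$ are at pairwise distance greater than $2(N+M)$. Condition on such nodes $v_i$. The views then use disjoint piles. We may therefore generate view $i$ around $v_i$ from its own fresh piles, with every label $y_u$ replaced by $\sigma_iy_u$.

**Unlabeled Views.** By Lemma 2, the features of an unlabeled view are a fixed function of $\sigma_iV_{v_i}$ and the vectors $\sigma_iH_w$. Each $H_w$ has a symmetric law that does not depend on $a$. The vector $\sigma_iV_{v_i}$ is zero with probability $3/4$, and is otherwise uniform on $\{\pm e_1,\dots,\pm e_d\}$.

Their joint law is therefore the same for every $a$. Consequently the unlabeled views are independent of $a$, the labeled data and the test example.

**Prediction.** Condition on the learner's randomness, the unlabeled views, and the signs and piles of the labeled views. Let $I$ be the set of word indices in those piles, and condition also on $(a_i)_{i\in I}$. The classifier is now fixed.

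Negate the test sign $\sigma$ and every $a_i$ with $i\notin I$. This map preserves the conditional law and reverses the test label. If no test word has its index in $I$, it leaves the test view unchanged. On that event the classifier errs with probability exactly $1/2$.

Each view involves $W^{O(1)}$ words in expectation, so the event fails with probability at most $W^{O(1)}\ell/d$. This proves the error bound on average over the features. Discarding the realizations that violate (4) costs at most $W^{O(1)}/n$, so some remaining realization satisfies the theorem. ∎

### A.3 Proof of Theorem 3

We add a second block of features that determines the label but is invisible to statistical queries.

Let $x\in\{0,1\}^{r\times2}$. A *key* $s$ consists of pointers $j_i\in\{1,2\}$ and masks $b_i\in\{0,1\}$ for $i\le r$. Put
$$h_s(x)=\sum_{i=1}^r(x_{i,j_i}\oplus b_i).$$
This is $\mathrm{Bin}(r,1/2)$ when either $x$ or $s$ is uniform and the other is fixed.

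A *density* is a nonnegative function of $h$ with mean one under this binomial law. Given a key $s$, a density $f$ defines the law $f(h_s(x))$ relative to the uniform measure on strings. For any function $f$ of $h$, define
$$\|f\|_*=\sup_{|F|\le1}\ \mathbb E_s\big|\mathbb E_xF(x)f(h_s(x))\big|,$$
where $s$ and $x$ are independent and uniform.

**Lemma 3.** *For each $p_0\in(0,1/3]$ there is $A>0$ such that the following holds for large $r$. Let $\mathcal Z$ be the set of odd integers within $A\sqrt r$ of $r/2$. There are numbers $0<p'\le p\le p_0$ and densities $f_{\rm odd},f_-,f_0,\bar f_0,f_1$, bounded by a constant depending only on $p_0$, such that:*

1. *$f_-$ vanishes outside $\mathcal Z$, while $f_0$ and $f_1$ vanish on $\mathcal Z$.*
2. *$f_{\rm odd}=\bar f_0+p(f_1-\bar f_0)$ and $f_-=\bar f_0-p'(f_1-\bar f_0)$.*
3. *$\|f_{\rm odd}-1\|_*$ and $\|f_0-\bar f_0\|_*$ are $O(re^{-r/60})$.*

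*Proof.* **High Frequencies.** Fix the masks. The Gram matrix of the $2^r$ functions $e^{i\omega h_s(x)}$ is the $r$-th tensor power of the $2\times2$ matrix with diagonal entries $1$ and off-diagonal entries $\cos^2(\omega/2)$. Its largest eigenvalue is $(1+\cos^2(\omega/2))^r$. By Cauchy–Schwarz,
$$\|e^{i\omega h}\|_*\le\Big(\frac{1+\cos^2(\omega/2)}2\Big)^{r/2}\le e^{-r/60}\qquad(\pi/6\le|\omega|\le\pi). \tag{5}$$
Let $f_{\rm odd}=1-(-1)^h$ and $f_{\rm even}=1+(-1)^h$. Then (5) gives the first bound in item 3.

**Moving the Tail.** Let $t$ equal $f_{\rm odd}$ on $\{0,\dots,r\}\setminus\mathcal Z$, and zero on all other integers. Let $\zeta$ be its binomial mean. By the de Moivre–Laplace theorem, $\zeta$ has a positive limit as $r\to\infty$. Choose $A$ so that this limit is less than $p_0$.

Define $\kappa(j)=6\cos(j\pi/6)/(\pi^2j^2)$ for odd $j$, and $\kappa(j)=0$ for even $j$. The triangle wave $1-2|\omega|/\pi$ has Fourier coefficients $4/(\pi^2j^2)$ at odd $j$, and these sum to one. The transform $\hat\kappa$ is $3/2$ times the average of the shifts of this wave by $\pm\pi/6$. Hence
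$$\sum_j|\kappa(j)|\le\tfrac32,\qquad \hat\kappa(\omega)=1\quad\text{for }|\omega|\le\pi/6 .$$

It follows that $\kappa*t$ is supported on even integers and is bounded by $3$. The transform of $t-\kappa*t$ is $O(r)$ and vanishes for $|\omega|\le\pi/6$. Fourier inversion and (5) give $\|t-\kappa*t\|_*=O(re^{-r/60})$.

**Densities.** Put $p=2\zeta/3$ and $p'=\zeta/(3-3\zeta)$. Define
$$f_-=\frac{f_{\rm odd}-t}{1-\zeta},\qquad f_1=\frac t\zeta,\qquad \bar f_0=\frac{f_{\rm odd}-\frac23t}{1-p},\qquad f_0=\frac{f_{\rm even}-\frac23\kappa*t}{c_0},$$
where $c_0$ normalizes $f_0$. All four functions are nonnegative, and items 1 and 2 follow by substitution.

The numerators of $f_0$ and $\bar f_0$ differ by $O(re^{-r/60})$ in $\|\cdot\|_*$. Taking $F=1$ shows that $c_0=1-p+O(re^{-r/60})$. This gives the second bound in item 3 and the boundedness of the densities. ∎

The next lemma realizes prescribed small correlations in all balls at once. Let $\mathcal K$ be the family of nonempty node sets of diameter at most $2N$.

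**Lemma 4.** *Fix $\Delta$, $N$ and $K_0\ge1$. There is $p_0>0$ with the following property on graphs of maximum degree $\Delta$. Suppose that $p\le p_0$ and*
$$p^{|S|}\le\mu(S)\le K_0p^{|S|}\qquad(S\in\mathcal K).$$
*Then there are random marks $\xi_u\in\{0,1\}$ with $\mathbb E\prod_{u\in S}\xi_u=\mu(S)$ for every $S\in\mathcal K$. Each mark is a function of independent coins and values of $\mu$ within a distance bounded in terms of $\Delta$ and $N$.*

*Proof.* Let $B$ be a bound on $B_{2N}$ in terms of $\Delta$ and $N$. Define
$$\eta(S)=\sum_{S'\in\mathcal K,\ S'\supseteq S}(-1)^{|S'\setminus S|}\mu(S').$$
For small $p_0$,
$$\eta(S)\ge p^{|S|}\big(1-K_0((1+p)^B-1)\big)\ge0 .$$
The family $\mathcal K$ is closed under taking nonempty subsets, so Möbius inversion gives $\sum_{S'\supseteq S}\eta(S')=\mu(S)$.

Say that two sets *conflict* if their distance is at most $2N$. The total $\eta$-weight of the sets that conflict with $S$, including $S$ itself, is at most $B^2K_0p$. We take $p_0$ small enough that this is at most one.

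Color the conflict graph properly with a bounded number of colors, and process the colors in order. Call $S$ *free* if no conflicting set was selected earlier. Select a free $S$ with probability $\eta(S)/\Pr(S\text{ is free})$, reading $0/0$ as $0$. By induction and a union bound, $\Pr(S\text{ is free})\ge\eta(S)$. So the rule is valid, and it selects $S$ with probability exactly $\eta(S)$.

Mark the nodes of the selected sets. These sets are more than $2N$ apart, so a member of $\mathcal K$ is fully marked exactly when it lies inside one of them. That has probability $\mu(S)$. Locality follows because there are boundedly many rounds. ∎

*Proof of Theorem 3.* All constants may depend on $\Delta$, $N$ and $M$. Take $r=\lfloor\ln^2d/(\ln\ln d)^4\rfloor$.

**Words and Marks.** The first feature block is (3), in dimension $\lfloor d/2\rfloor$ and with uniform $a$. In the negative copy, absorb the factor $y_u=-1$ by reversing all polarities. Write $\mathbb E_+$ and $\mathbb E_-$ for expectations in the two copies.

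By (2) and Lemma 1, the likelihood ratio of a reversed pile to an ordinary one is at most $4$. For $S\in\mathcal K$, let $L_S$ be the product of these ratios over all piles within distance $3N$ of $S$. It is bounded by a constant and depends only on polarities.

Choose $p_0$ by Lemma 4, with $K_0$ a constant upper bound on $1+2L_S$. Then choose $p$ and $p'$ by Lemma 3. Conditionally on the piles, mark the positive copy using
$$\mu(S)=p^{|S|}+\big(p^{|S|}-(-p')^{|S|}\big)L_S .$$

Let $S\subseteq C_v$, and let $\Psi$ be a bounded function of the word features in $C_v$. If $S$ is nonempty, every pile that affects $\Psi$ lies within distance $3N$ of $S$, so $\mathbb E_+[\Psi L_S]=\mathbb E_-\Psi$. Therefore
$$\mathbb E_+\Big[\Psi\prod_{u\in S}\xi_u\Big]+(-p')^{|S|}\,\mathbb E_-\Psi=p^{|S|}\big(\mathbb E_+\Psi+\mathbb E_-\Psi\big). \tag{6}$$
This identity also holds for $S=\emptyset$.

**The Second Block.** Let $\Phi(x)$ list the Fourier characters of $x$ of degree at most $2|\mathcal Z|$, scaled to have unit norm. Its dimension is
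$$D=e^{O(\sqrt r\log r)}=d^{O(1/\ln\ln d)} .$$
Put $J=\lfloor d/(2D)\rfloor$. A suitable $C$ in the theorem ensures $\ell\le J/\ln d$.

Assign each node a *type* in $[J]$, identically in the two copies. To do so, first color nodes within distance $2M$ differently, using $B_{2M}$ colors. Then split each color class evenly into $\lfloor J/B_{2M}\rfloor$ types. Types within an $M$-view are distinct, and a random $M$-view contains any given type with probability $O(1/J)$.

Give each type $j$ an independent uniform key $s_j$. Each node independently draws a string $x_u$ using the key of its type. Its density is $f_-$ in the negative copy and $f_{\xi_u}$ in the positive copy. The second block of a node of type $j$ is $e_j\otimes\Phi(x_u)$.

Concatenate the two blocks, divide by $\sqrt2$, and pad with zeros. As in Theorem 2, signal (4) holds with probability tending to one as $n$ grows.

**Margin.** The polynomial $\prod_{z\in\mathcal Z}(2(h-z)^2-1)$ is at most $-1$ on $\mathcal Z$ and at least $1$ on all other integers. On $[0,r]$ its modulus is at most $(2r^2)^{|\mathcal Z|}=d^{o(1)}$.

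For each type, substitute $h=h_{s_j}(x)$ and take the Fourier coefficients. Concatenating them gives a separating vector, by item 1 of Lemma 3. By Parseval's identity its margin is at least $d^{-1/2-o(1)}\ge1/d$.

**Queries.** Let $Q_{a,s}$ be the law of a random $N$-view given $a$ and the keys, averaged over all other randomness. Let $Q_0$ be the law with the same word features and with independent uniform strings. By Appendix A.2, $Q_0$ does not depend on $a$.

We pass from $Q_{a,s}$ to $Q_0$ in three steps.

1. Replace $f_0$ by $\bar f_0$, one node at a time.
2. A positive node now has density $\bar f_0+\xi_u(f_1-\bar f_0)$, and a negative node has density $\bar f_0-p'(f_1-\bar f_0)$. Expand the products over the view and apply (6). The average of the two classes is exactly the law in which every string has density $f_{\rm odd}$, independently of the other strings and of the words.
3. Replace $f_{\rm odd}$ by $1$, one node at a time.

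Let $F$ be any query chosen from the labeled data and the learner's randomness. There are $O(1)$ replacements. The change caused by each is an average of terms
$$\mathbb E_x\big[F'(x)\,\beta(h_{s_j}(x))\big],\qquad \beta\in\{f_0-\bar f_0,\ f_{\rm odd}-1\},\quad |F'|\le1 .$$
Because types within a view are distinct, $F'$ depends on $s_j$ only through the labeled strings of type $j$. Let $k$ be the number of those strings.

Condition on the learner's randomness, $a$, the piles, the marks, the labeled roots, and the keys and strings of other types. These variables are independent of $s_j$. The joint density of $s_j$ and the $k$ strings, relative to the uniform measure, is then at most $C_1^k$ for a constant $C_1\ge1$.

Under the uniform measure, $F'$ is independent of $s_j$. The expected modulus of the term is therefore at most $\mathbb E[C_1^k]\,\|\beta\|_*$. Moreover $\mathbb E[C_1^k]\le(1+O(1/J))^\ell=O(1)$. Hence
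$$\mathbb E\,\big|Q_{a,s}F-Q_0F\big|=O(re^{-r/60}). \tag{7}$$

For fixed $d$ there are finitely many possible views. Given $a$ and the keys, views beyond a bounded distance are independent. By Chebyshev's inequality, for large $n$ the actual distribution of $N$-views is within total variation $\tau/4$ of $Q_{a,s}$, with probability $1-o(1)$.

Consider the run in which every query $F$ is answered by $Q_0F$. Its queries depend only on the labeled data and the learner's randomness. Choose $c$ so that $q,1/\tau\le e^{r/150}$. By (7), Markov's inequality and a union bound, all these answers are valid except with probability
$$O(q\tau^{-1}re^{-r/60})+o(1)=o(1).$$
The oracle that returns $Q_0F$ when this is valid, and the exact mean otherwise, thus reproduces that run with probability $1-o(1)$.

**Prediction.** The classifier from that run also depends only on the labeled data and the learner's randomness. With probability $1-o(1)$, three events hold:

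- The test root is far enough from the labeled roots that its piles are independent of the labeled data.
- Its view shares no type with a labeled view.
- Its piles share no word index with a labeled view.

The keys of the test types are then independent and uniform. So the test strings are uniform and independent of the labeled data, the test words and the test label. The sign reversal of Appendix A.2 applies to the words, and it shows that the classifier errs with conditional probability $1/2$.

The expected error over the random features is therefore at least $1/2-o(1)$. Fixing a realization that has signal (4) and attains this bound completes the proof. ∎
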